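# Limits of Latent Gaussian Inference with Frozen Stochastic Process Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional variational inference distills a prior into a generator, freezes the generator, and fits a Gaussian to its latent variable. Its objective exceeds the ordinary latent evidence lower bound (ELBO) by a function-space correction that is hard to evaluate. We prove that, for a class of Bayesian neural networks, no choice of generator can replace this correction.

The networks have a fixed number of hidden units, Gaussian first-layer weights and a fixed Lipschitz readout. Data are drawn from the model at $N\gg d\log d$ Gaussian inputs in dimension $d\to\infty$, with noise variance proportional to $N/d$. We allow every generator, of any latent dimension, that reproduces the prior and does not depend on the training outputs. None improves the expected optimal latent ELBO of full-covariance weight-space inference by more than $o(d)$. If the readout is not an entire function, as with ReLU or tanh units, this ELBO misses the log evidence by $\Theta(d)$ in expectation. With the function-space ELBO, a frozen generator can make the expected gap arbitrarily small.

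## 1 Introduction

Ma and Hernández-Lobato [1] introduced functional variational inference (FVI) with stochastic process generators (SPGs). Their Proposition 4 states that SPGs can approximate general stochastic processes when the decoder is chosen for the target. Their algorithm chooses the decoder for the *prior* and then freezes it, so the posterior is fitted by moving a latent Gaussian. Their Proposition 5 expresses the resulting function-space KL divergence as an expected log partition function, which they approximate with an encoder and debiased mini-batches.

This design suggests an improvement. Many generators produce the same prior, and the latent KL divergence has a closed form for all of them. Perhaps some generator, with a huge latent space and an irregular decoder, makes the latent ELBO nearly tight. The encoder and the partition function would then be unnecessary.

We determine what this freedom is worth for fixed-width networks in the high-dimensional, high-noise regime of Section 3.

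- With the function-space ELBO, a frozen generator can be almost exact (Proposition 1).
- With the latent ELBO, the network's own weights are an asymptotically optimal parameterization of the prior (Proposition 2). This is the main result.
- For non-entire readouts, the optimal latent ELBO still loses a constant number of nats per weight (Proposition 3).

Together, these results separate function-space inference from Gaussian inference in *every* parameterization of the same prior.

## 2 Background

**Generators.** A generator $G$ is a Markov kernel from a latent variable $\mathbf h\in\mathbb R^H$ to functions $f$. The latent prior is $p_0=\mathcal N(0,I_H)$. We write $p_G(f)$ and $q_G(f)$ for the laws of $f$ when $\mathbf h\sim p_0$ and $\mathbf h\sim q$. SPGs are the special case in which $f$ is a noisy linear combination of finitely many basis functions. We impose no smoothness on $G$ and no bound on $H$.

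**Evidence lower bounds.** For data $\mathcal D=(\mathbf X_{\mathcal D},\mathbf y)$, define

$$\mathcal L_q^{latent}=\mathbb E_{q_G}\log p(\mathcal D|f)-D_{KL}[q\|p_0].$$

The functional ELBO $\mathcal L_q^{functional}$ of [2] replaces the last term by $D_{KL}[q_G(f)\|p_G(f)]$. The grid ELBO $\mathcal L_q^{grid}$ of [1] replaces it by $\mathbb E_{\mathbf X}D_{KL}[q_G(\mathbf f^{\mathbf X})\|p_G(\mathbf f^{\mathbf X})]$. Here $\mathbf X\supseteq\mathbf X_{\mathcal D}$ is a random finite set and $\mathbf f^{\mathbf X}$ lists the values of $f$ on it.

Call $G$ *exact* if $p_G$ agrees with the prior on the training inputs. For an exact generator, data processing and [1, Proposition 3] give

$$\mathcal L_q^{latent}\le\mathcal L_q^{functional}\le\mathcal L_q^{grid}\le\log p(\mathcal D).$$

The chain rule, as used in the proof of [1, Proposition 5], identifies the function-space correction:

$$\mathcal C_q:=\mathcal L_q^{grid}-\mathcal L_q^{latent}=\mathbb E_{\mathbf X}\mathbb E_{q_G}D_{KL}[q(\mathbf h|\mathbf f^{\mathbf X})\|p_0(\mathbf h|\mathbf f^{\mathbf X})].\tag{1}$$

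## 3 Problem setting

Fix a width $K$, a Lipschitz readout $\phi:\mathbb R^K\to\mathbb R$ and a signal-to-noise ratio $\gamma>0$. The prior is

$$f_W(x)=\phi(Wx),\qquad W\in\mathbb R^{K\times d}\text{ with independent }\mathcal N(0,1/d)\text{ entries}.$$

Thus the first layer is Bayesian and the remaining layers are fixed. The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_d)$ vectors. The outputs are

$$y_n=f_{W_*}(x_n)+\sigma\xi_n,\qquad W_*\sim p(W),\qquad \xi\sim\mathcal N(0,I_N).$$

We study the regime

$$d\to\infty,\qquad \frac{N}{d\log d}\to\infty,\qquad\sigma^2=\frac{N}{\gamma d}.\tag{2}$$

This scaling keeps the information per weight bounded. For an exact generator, define

$$\mathrm{Gap}(G)=\mathbb E_{\mathbf y}\Big[\log p(\mathcal D)-\sup_{q\text{ Gaussian}}\mathcal L_q^{latent}\Big].$$

The supremum ranges over all means and full covariance matrices, separately for each $\mathbf y$. The generator may depend on the inputs but not on $\mathbf y$. We write $\mathrm{Gap}_{weight}$ for the choice $W=\mathbf h/\sqrt d$, which is ordinary full-covariance Gaussian inference in weight space.

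## 4 Limits of frozen generators

### 4.1 The function-space ELBO can be tight

**Proposition 1 (Function-space tightness).** *For any fixed inputs and any $\varepsilon>0$, there are an exact generator and diagonal Gaussians $q=q_{\mathbf y}$ such that $\mathbb E_{\mathbf y}[\log p(\mathcal D)-\mathcal L_q^{functional}]\le\varepsilon$.*

The construction is the classical exponential race, or Gumbel-max trick [9]. It uses a very large latent space and need not have a finite basis. It shows that a frozen generator with Gaussian latents can represent the posterior.

### 4.2 Weight space is optimal for the latent ELBO

**Proposition 2 (Optimality of weight space).** *Assume (2) and fix $\varepsilon>0$. With probability tending to one over the inputs, every exact generator satisfies*

$$\mathrm{Gap}(G)\ge\mathrm{Gap}_{weight}-\varepsilon d.$$

A generator can turn a Gaussian into a highly non-Gaussian law on weights. We show that, after a bounded number of dominant directions is removed, the terms of order three and higher cannot be correlated with the observation noise at latent KL cost $O(d)$. The lower-order terms are reproduced by moment-matched Gaussians in weight space. The main tool is the following inequality.

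**Lemma 1 (Degree barrier).** *Let $q$ be a Gaussian on $\mathbb R^H$, and let $\Pi_{\le2}$ be the orthogonal projection in $L^2(q)$ onto polynomials of degree at most two, applied entrywise. For every measurable $v:\mathbb R^H\to\mathbb R^d$ with $|v|\le1$,*

$$\mathbb E_q\big|\Pi_{\le2}\,v^{\otimes4}\big|^2\le C\,\big|\mathbb E_q vv^\top\big|^{1/4}.$$

*Here $|\cdot|$ is the Euclidean or Frobenius norm, and $C$ is an absolute constant.*

So if $v$ has no dominant direction, no parameterization can give its fourth tensor power a substantial quadratic component.

### 4.3 The optimal latent gap is linear in the dimension

**Proposition 3 (Linear gap).** *Assume (2), and suppose that $\phi$ does not extend to an entire function on $\mathbb C^K$. There are $c,C>0$, depending only on $K,\phi,\gamma$, such that with probability tending to one over the inputs,*

$$cd\le\inf_{G\text{ exact}}\mathrm{Gap}(G)\le\mathrm{Gap}_{weight}\le Cd.$$

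This covers every nonzero linear combination of ReLU, tanh, sigmoid or softplus units, at every $\gamma>0$. Combining it with (1) gives the following.

**Corollary 1.** *Under the assumptions and on the event of Proposition 3, every exact generator and every measurable choice of Gaussians $q=q_{\mathbf y}$ satisfy*

$$\mathbb E_{\mathbf y}[\log p(\mathcal D)-\mathcal L_q^{grid}]+\mathbb E_{\mathbf y}\,\mathcal C_q\ge cd.$$

Hence, whenever the grid ELBO is nearly tight, the correction accounts for $\Omega(d)$ nats.

## 5 Related works

**Parameter space and function space.** Burt et al. [3] observe that the function-space ELBO dominates the parameter-space ELBO, and that the latter depends on the parameterization. Reparameterization can improve variational inference [8], and depth can enrich mean-field families [7]. We optimize over all parameterizations. To our knowledge, this optimum has not previously been identified for a nonlinear network prior.

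**Negative results for weight-space inference.** Foong et al. [4] prove that shallow mean-field networks lack in-between uncertainty. Coker et al. [5] prove that wide mean-field networks with odd activations revert to the prior. Kurle et al. [6] quantify a mean-field ELBO gap caused by invariances of the likelihood. These results fix the parameterization and assume factorization, and ours do neither. The asymptotic regimes differ, so our results do not contain theirs.

**Techniques.** Lemma 2 is a form of the information bounds of [10, 11]. Recombining Gaussian samples, as in Lemma 4, is related to random-subspace sampling [12] and sample amplification [13, 14]. The proof of Lemma 1 is motivated by the Gaussianity of random projections [15]. Our choice of scales follows the strong regularity argument [16], and recentring a random energy is familiar from spin glasses [17].

## 6 Conclusion

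For the networks and regime of Section 3, a better exact generator cannot improve the latent ELBO at leading order. For non-entire readouts, the function-space correction can. These statements concern the exact objectives, and we have not analysed the encoder approximation in [1]. Approximate distillation, growing width, bounded $N/d$, and the size of the gap for entire readouts such as erf remain open.

## References

[1] C. Ma, J. M. Hernández-Lobato. Functional variational inference based on stochastic process generators. NeurIPS, 2021.

[2] S. Sun, G. Zhang, J. Shi, R. Grosse. Functional variational Bayesian neural networks. ICLR, 2019.

[3] D. Burt, S. Ober, A. Garriga-Alonso, M. van der Wilk. Understanding variational inference in function-space. arXiv:2011.09421.

[4] A. Foong, D. Burt, Y. Li, R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. NeurIPS, 2020.

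[5] B. Coker, W. Bruinsma, D. Burt, W. Pan, F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. AISTATS, 2022.

[6] R. Kurle, R. Herbrich, T. Januschowski, Y. Wang, J. Gasthaus. On the detrimental effect of invariances in the likelihood for variational inference. NeurIPS, 2022.

[7] S. Farquhar, L. Smith, Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. NeurIPS, 2020.

[8] M. Gorinova, D. Moore, M. Hoffman. Automatic reparameterisation of probabilistic programs. ICML, 2020.

[9] C. Maddison, D. Tarlow, T. Minka. A* sampling. NeurIPS, 2014.

[10] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[11] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[12] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

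[13] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.

[14] V. Feldman, S. Kale, M. Majid, K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

[15] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Annals of Statistics, 1984.

[16] T. Tao. Structure and randomness in combinatorics. FOCS, 2007.

[17] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[20] R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

# Appendix

## A Proof of theoretical results

**Conventions.** Expectations are conditional on the input matrix $X\in\mathbb R^{N\times d}$, except when we estimate the probability of an event for $X$. We work on events for $X$ that have probability tending to one and do not depend on the generator. One of them is $\|X\|_{op}\le2\sqrt N$. All constants and $o(1)$ terms are uniform over generators.

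Put $\alpha=N/d$, so that $\alpha/\log N\to\infty$. For functions on $\mathbb R^d$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal N(0,I_d))$. A subscript $N$ denotes the empirical version on the inputs. Define

$$\Xi(\psi)=\frac1{\sqrt{Nd}}\sum_n\xi_n\psi(x_n),\qquad \ell(W)=\sqrt\gamma\,\Xi(f_W)-\frac\gamma2\|f_W-f_{W_*}\|_N^2.$$

Then $\log p(\mathcal D|W)=d\,\ell(W)$ up to a term that does not depend on $W$. For fixed real $\psi$, we have $\Xi(\psi)\sim\mathcal N(0,\|\psi\|_N^2/d)$.

We use three standard inequalities.

- **Donsker–Varadhan:** $\mathbb E_\mu F\le D_{KL}[\mu\|\nu]+\log\mathbb E_\nu e^F$.
- **Hypercontractivity** [18]: a polynomial $F$ of degree at most $j$ in Gaussian variables satisfies $\|F\|_{L^b}\le(b-1)^{j/2}\|F\|_{L^2}$ for $b\ge2$.
- **Talagrand's inequality** [19]: any $W\sim\mu$ can be coupled with $W'\sim p(W)$ so that $\mathbb E|W-W'|^2\le2D_{KL}[\mu\|p]/d$.

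We also use Dudley's entropy bound, Gaussian concentration, and the Sudakov–Fernique inequality for processes with equal means [20].

### A.1 Proof of Proposition 1

**Proof.** Partition weight space into finitely many cells with prior masses $p_j>0$. Give each cell two latent coordinates, and put $E_j=(h_{2j-1}^2+h_{2j}^2)/2$. The generator selects the cell minimizing $E_j/p_j$, draws $W$ from the prior conditioned on that cell, and returns $f_W$.

Let $(\pi_j)$ be a positive probability vector. If both coordinates of cell $j$ are centred with variance $p_j/\pi_j$, then $E_j/p_j$ is exponential with rate $\pi_j$. Cell $j$ is therefore selected with probability $\pi_j$. Taking $\pi_j=p_j$ shows that the generator is exact.

Now let $L=\log p(\mathcal D|W)$, let $\mathcal A$ be the σ-field of the partition, and take $\pi_j\propto p_j\exp\mathbb E_p[L|\text{cell }j]$. Data processing gives

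$$\mathcal L_q^{functional}\ge\sum_j\pi_j\Big(\mathbb E_p[L|\text{cell }j]-\log\frac{\pi_j}{p_j}\Big)=\log\mathbb E_p\,e^{\mathbb E_p[L|\mathcal A]}.$$

The function $L$ is integrable and bounded above. Along nested partitions generating the Borel sets, martingale convergence shows that the right side tends to $\log p(\mathcal D)$. The gap is dominated by $\log p(\mathcal D)-\mathbb E_pL$, which is integrable in $\mathbf y$. Hence the expected gap tends to zero. □

### A.2 Proof of Lemma 1

**Proof.** Put $T=\Pi_{\le2}v^{\otimes4}$ and $\beta=\mathbb E_q|T|^2=\mathbb E_q[T\cdot v^{\otimes4}]$. Put $\delta=|\mathbb E_qvv^\top|$, which we may assume lies in $(0,1]$. For an independent copy $v'$ of $v$, we have $\delta^2=\mathbb E(v\cdot v')^2$.

Let $g\sim\mathcal N(0,I_d)$ be independent of $\mathbf h\sim q$. Let $\mathcal I$ be the linear map from symmetric 4-tensors to the fourth Wiener chaos of $g$ with $\mathcal I(e^{\otimes4})=\mathrm{He}_4(e\cdot g)$ for unit vectors $e$. It satisfies $\mathbb E\,\mathcal I(S)\mathcal I(S')=24\,S\cdot S'$. We estimate $Y=\mathcal I(T(\mathbf h))$ in $L^b$, for $b\ge2$, in two ways.

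First fix $\mathbf h$ with $v\ne0$, and put $e=v/|v|$. Then

$$\mathbb E_g[Y\,|\,e\cdot g]=(T\cdot e^{\otimes4})\,\mathrm{He}_4(e\cdot g).$$

Restricting to the event $|e\cdot g|\ge4\sqrt b$ shows that $\|\mathrm{He}_4\|_{L^b}\ge cb^2$. Jensen's inequality and $|v|\le1$ now give

$$\|Y\|_{L^b(\mathbf h,g)}\ge cb^2\,\mathbb E_q|T\cdot v^{\otimes4}|\ge cb^2\beta.$$

Next fix $g$. As a function of $\mathbf h$, we have $Y=\Pi_{\le2}\,\mathcal I(v^{\otimes4})$. Hypercontractivity in $\mathbf h$ gives

$$\|Y\|_{L^b(\mathbf h)}\le b\,U(g)^{1/2},\qquad U(g):=\mathbb E_q\big[|v|^8\,\mathrm{He}_4(e\cdot g)^2\big].$$

The polynomial $U$ has degree at most eight and mean at most 24. Writing $\mathrm{He}_4^2=\sum_{j=0}^4a_j\mathrm{He}_{2j}$, we obtain

$$\operatorname{Var}U=\sum_{j=1}^4a_j^2\,(2j)!\;\mathbb E\big[|v|^8|v'|^8(e\cdot e')^{2j}\big]\le C\delta^2.$$

Hypercontractivity in $g$ gives $\|U\|_{L^b}\le24+Cb^4\delta$. Combining the two estimates,

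$$cb^2\beta\le b\,(24+Cb^4\delta)^{1/2}.$$

Taking $b=2\delta^{-1/4}$ proves the lemma. □

### A.3 Proof of Proposition 2

We need five further lemmas. The first two control the noise process $\Xi$.

**Lemma 2 (Information bound).** *Let $Z$ be a random element with $\mathbb E D_{KL}[\mathrm{Law}(Z|\xi)\|\nu]\le I$ for a fixed law $\nu$. For complex functions $\psi_Z$ determined by $Z$,*

$$\mathbb E|\Xi(\psi_Z)|\le2\sqrt{(I+1)\,\mathbb E\|\psi_Z\|_N^2/d}.$$

**Proof.** For fixed real $\psi$ and $\lambda>0$, we have $\mathbb E\exp(\lambda|\Xi(\psi)|-\lambda^2\|\psi\|_N^2/2d)\le2$. Apply Donsker–Varadhan to the joint law of $(\xi,Z)$ against $\mathrm{Law}(\xi)\otimes\nu$, and optimize $\lambda$. Then add the bounds for the real and imaginary parts. □

By convexity, it suffices to verify the hypothesis after conditioning on further variables as well as $\xi$.

**Lemma 3 (Uniform estimates).** *Fix $r,R$ and finitely many locally Lipschitz functions $F:\mathbb R^r\to\mathbb C$ with $|F(z)|+|\nabla F(z)|\le C(1+|z|^2)$. For $A\in\mathbb R^{r\times d}$ with $|A|\le R$, let $F_A(x)=F(Ax)$. Define $\tilde F_A$ in the same way after clipping each coordinate of $Ax$ to $[-B,B]$, where $B=\alpha^{1/20}$. With probability tending to one over $X$, the following hold for all $F,F'$ in the list.*

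*(a) $\sup_A|\Xi(F_A-\tilde F_A)|\to0$ in $L^2$.*

*(b) $\sup_{A,A'}|\langle\tilde F_A,\tilde F'_{A'}\rangle_N-\langle F_A,F'_{A'}\rangle|\le C\alpha^{-1/4}$.*

*(c) $\sup_A|\langle F_A,1\rangle_N-\langle F_A,1\rangle|\to0$.*

*(d) $\mathbb E\sup_A|\Xi(F_A)|^2\le C$, and $\mathbb E\sup_{|A-A'|\le\eta}|\Xi(F_A-F_{A'})|\le C\eta^{1/4}+o(1)$.*

**Proof.** Consider

$$T(X)=\sup_{|v|\le R}\Big(\sum_n(|v\cdot x_n|-B/2)_+^2\Big)^{1/2}=\sup_{|v|\le R,\ |s|\le1}\Big(s^\top Xv-\frac B2\|s\|_1\Big).$$

Compare $s^\top Xv$ with $\sqrt2(R\,g\cdot s+g'\cdot v)$, where $g,g'$ are independent standard Gaussian vectors. Sudakov–Fernique gives

$$\mathbb E_XT\le R\sqrt{2d}+C\sqrt{Ne^{-cB^2}}\le C\sqrt d.$$

Since $T$ is $R$-Lipschitz, $T^2\le Cd$ with probability tending to one.

Clipping changes $F(z)$ by at most $C\sum_j(|z_j|-B/2)_+^2$. Therefore

$$\sup_A\sum_n|F_A(x_n)-\tilde F_A(x_n)|\le Cd.\tag{3}$$

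The supremum in (a) is thus at most $C\alpha^{-1/2}\max_n|\xi_n|$, which tends to zero in $L^2$.

For (b), the product of two clipped functions is bounded by $CB^4$ and is $CB^4$-Lipschitz in $(Ax,A'x)$. Take a $1/\alpha$-net of the pairs $(A,A')$, of size $\exp(Cd\log\alpha)$. Hoeffding's inequality bounds all deviations on the net by $CB^4\sqrt{(\log\alpha)/\alpha}$, with probability tending to one. Leaving the net costs $CB^4/\alpha$, because $\|X\|_{op}\le2\sqrt N$. Removing the clipping from the population inner product costs $Ce^{-cB^2}$. This proves (b). Adding $F'=1$ to the list and using (3) proves (c).

Finally, $\|F_A-F_{A'}\|\le C|A-A'|$ by Hölder's inequality. Part (b) and the Lipschitz bound for clipped functions give

$$\|\tilde F_A-\tilde F_{A'}\|_N\le C\min\{|A-A'|+\alpha^{-1/8},\ \alpha^{1/8}|A-A'|\}\le C|A-A'|^{1/2}.$$

The clipped class therefore has metric entropy at most $Cd\log(C/s)$ at scale $s$. Dudley's bound, Gaussian concentration and (a) prove (d). □

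The next lemma makes exponentially many samples of a Gaussian from $t$ independent ones. Let $e_1,\dots,e_{t-1}$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^t$, where $t\ge2$. Let $\mathcal U$ consist of the $2^{t-1}$ vectors

$$u=t^{-1}\mathbf 1+t^{-1/2}\sum_j\pm e_j.$$

For independent uniform $u,u'\in\mathcal U$, put $\rho=u\cdot u'$. Then $t\rho$ is one plus a sum of $t-1$ independent signs.

**Lemma 4 (Recombination).** *Let $\mathbf h_1,\dots,\mathbf h_t$ be independent draws from a Gaussian $q$, and put $\mathbf h^u=\sum_su_s\mathbf h_s$. Then each $\mathbf h^u$ has law $q$, and $\mathbf h^u,\mathbf h^{u'}$ have correlation $\rho$. For vector-valued $\Phi\in L^2(q)$,*

$$\mathbb E[\Phi(\mathbf h^u)\cdot\Phi(\mathbf h^{u'})]\le|\mathbb E_q\Phi|^2+\frac1t\,\mathbb E_q|\Pi_{\le2}\Phi|^2+\frac3{t^2}\,\mathbb E_q|\Phi|^2.$$

**Proof.** The first claims follow from $\sum_su_s=\sum_su_s^2=1$. By Mehler's formula, the left side equals $\sum_j\mathbb E[\rho^j]\,\mathbb E_q|\Pi_j\Phi|^2$, where $\Pi_j$ projects onto Hermite degree $j$. Direct calculation gives $\mathbb E\rho=\mathbb E\rho^2=1/t$ and $\mathbb E\rho^3=\mathbb E\rho^4=(3t-2)/t^3$. Higher moments are at most $\mathbb E\rho^4$, since $|\rho|\le1$. □

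For $a,v\in\mathbb R^d$ and $s\ge0$, define

$$Q_{a,s,v}(x)=e^{ia\cdot x-s/2}\Big(1+\frac s2+iv\cdot x-\frac12(v\cdot x)^2\Big),\qquad r_{a,v}(x)=e^{i(a+v)\cdot x}-Q_{a,|v|^2,v}(x).$$

Thus $r_{a,v}$ is $e^{ia\cdot x}$ times the part of $e^{iv\cdot x}$ of Hermite degree at least three. In particular, $r_{a,0}=0$. We apply Lemma 3 to these expressions through the four functions $e^{i(z_1+z_2)}$ and $e^{iz_1}z_2^j$, $j=0,1,2$.

**Lemma 5 (Higher-order terms do not fit the noise).** *Let $w:\mathbb R^H\to\mathbb R^d$ be a fixed map with $|w|\le R$, and let $t\ge2$ be bounded independently of $d$. Let a Gaussian $q$ and an orthogonal projection $P$ depend on the data and on auxiliary randomness. Put $a=Pw$ and $v=w-a$. Assume that:*

1. *$\mathbb E D_{KL}[q\|\nu]\le\kappa d$ for a fixed law $\nu$;*
2. *$P$ lies in a fixed set of at most $e^{\kappa td}$ projections;*
3. *$1/t\le\epsilon$ and $t\,\mathbb E|\mathbb E_qvv^\top|^2\le\epsilon$, for some $\epsilon\le1$.*

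*Then, for $\mathbf h\sim q$,*

$$\big|\mathbb E\,\Xi(r_{a(\mathbf h),v(\mathbf h)})\big|\le C_{\kappa,R}\,\epsilon^{1/16}+o(1).$$

**Proof.** Let $\hat r$ be the average of $r_{a(\mathbf h^u),v(\mathbf h^u)}$ over $u\in\mathcal U$. The expectation to be bounded equals $\mathbb E\,\Xi(\hat r)$. The function $\hat r$ is determined by $Z=(P,\mathbf h_1,\dots,\mathbf h_t)$. This satisfies Lemma 2 with $I=2\kappa td$, taking as reference the uniform law on the projections times $\nu^{\otimes t}$.

For Gaussian $x$, the vectors $Px$ and $x-Px$ are independent. The Hermite expansion therefore gives

$$|\langle r_{a,v},r_{a',v'}\rangle|=e^{-(|a-a'|^2+|v|^2+|v'|^2)/2}\,\Big|\sum_{j\ge3}\frac{(v\cdot v')^j}{j!}\Big|\le|v\cdot v'|^3.$$

So $\mathbb E\|\hat r\|^2\le\mathbb E|\tau|^3$, where $\tau=v(\mathbf h^u)\cdot v(\mathbf h^{u'})$.

Put $\delta=|\mathbb E_qvv^\top|$. Apply Lemma 4 to $v^{\otimes2}$ and $v^{\otimes4}$, and Lemma 1 to $v/R$. Since $\mathbb E\delta^2\le\epsilon^2$,

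$$t\,\mathbb E\tau^2\le t\,\mathbb E\delta^2+C\le C,\qquad t\,\mathbb E\tau^4\le C\big(t\,\mathbb E\delta^2+\mathbb E\delta^{1/4}+1/t\big)\le C\epsilon^{1/4}.$$

Cauchy–Schwarz gives $t\,\mathbb E\|\hat r\|^2\le C\epsilon^{1/8}$.

Now replace each term of $\hat r$ by its clipped version. By Lemma 3(a), this changes $\mathbb E\,\Xi(\hat r)$ by $o(1)$. By Lemma 3(b), the clipped function has squared empirical norm $\|\hat r\|^2+o(1)$. Lemma 2 completes the proof. □

**Reduction to deterministic generators.** Given an exact generator, draw $W$ from its prior conditional law given $\mathbf f^{\mathbf X_{\mathcal D}}$. Under $p_0$, this $W$ has law $p(W)$, and $f_W$ agrees with $f$ on the training inputs almost surely. The agreement persists under every $q\ll p_0$.

The resulting kernel from $\mathbf h$ to $W$ is a measurable function of $\mathbf h$ and one independent standard Gaussian. Appending that coordinate to $\mathbf h$ can only enlarge the variational family. We may therefore assume that $G$ is a measurable map pushing $p_0$ to $p(W)$.

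**Lemma 6 (A priori bounds).** *There is a variable $\Theta=\Theta(\xi,W_*)\ge1$, with bounded moments of every order and with $\mathbb P(\Theta\le C)\to1$, such that*

$$\ell(W)\le C\Theta(1+|W|)^{3/2},\qquad|\ell(W)|\le C(\Theta+|W|^2).$$

*For each $G$, there is a Gaussian $q$, measurable in $\mathbf y$, whose latent ELBO is within 1 of the supremum and whose image $\pi$ under $G$ satisfies*

$$D_{KL}[q\|p_0]/d+\mathbb E_\pi|W|^2\le C\Theta.$$

**Proof.** We have $\|f_W-f_{W'}\|_N\le C|W-W'|$. Dudley's bound gives $\mathbb E\sup_{|W|\le2^j}|\Xi(f_W)|\le C2^j$ for $j\ge0$. Summing over $j$ shows that

$$M=\sup_W\frac{|\Xi(f_W)|}{(1+|W|)^{3/2}}$$

has bounded mean. It is also $C/\sqrt d$-Lipschitz in $\xi$. Gaussian concentration and Young's inequality give the first claims with $\Theta=1+M^4+|W_*|^2$.

Each ELBO is continuous in $\mathbf y$, so the supremum can be taken over a countable family. This gives a measurable $q$ within 1 of the supremum and at least as good as $p_0$.

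Put $I_q=D_{KL}[q\|p_0]/d$. Data processing and Donsker–Varadhan, applied to $d|W|^2/4$, give $\mathbb E_\pi|W|^2\le4I_q+2K$. Comparison with $p_0$ gives

$$I_q\le\mathbb E_\pi\ell-\mathbb E_p\ell\le CM(1+I_q)^{3/4}+C\Theta.$$

Hence $I_q\le C\Theta$. □

**Proof of Proposition 2.** Take $q$ and $\pi$ from Lemma 6, and draw $W\sim\pi$. Fix a small $\varepsilon$, put $R=\varepsilon^{-2}>\sqrt K$, and choose a finite sum $\phi_\varepsilon(z)=\sum_\omega c_\omega e^{i\omega\cdot z}$ with

$$\sup_{|W|\le2R}\|(\phi-\phi_\varepsilon)(W\,\cdot)\|\le\varepsilon.\tag{4}$$

To obtain it, extend $\phi$ periodically from a large cube by reflection, and approximate the extension uniformly by a trigonometric polynomial.

Let $\eta>0$ be small. Below, $C_0$ depends only on $K,\phi,\gamma$. The constant $C$ may also depend on $\varepsilon$, but not on $\eta$.

**Step 1: Dominant directions.** Let $\Gamma=\mathbb E_\pi[W^\top W\,1_{|W|\le R}]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Their sum is at most $R^2$. Let $P_m$ project onto the first $m$ eigenvectors.

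Choose $J(m)$ so that a ball of radius $3R^2$ in dimension $Km+2K^2$ can be split into $J(m)-1$ sets of diameter at most $\eta^2$. Put $\zeta(m)=\eta^6/J(m)^2$.

We claim that there are deterministic $m<k$, bounded independently of $d$ and $G$, such that $k\ge\max\{3,1/\zeta(m)\}$ and, with $t=\lceil k\log k\rceil$,

$$\mathbb E\sum_{m<j\le k}\lambda_j\le\eta^4,\qquad t\,\mathbb E\sum_{j>k}\lambda_j^2\le\zeta(m).\tag{5}$$

Indeed, $\sum_k\sum_{j>k}\lambda_j^2\le\sum_jj\lambda_j^2\le R^4$, whereas $\sum_k1/\lceil k\log k\rceil$ diverges. So for each $m$, the second inequality holds for some admissible $k\in(m,m^+]$, where $m^+$ depends only on $m,K,R,\eta$. Iterating $m\mapsto m^+$ gives $\lceil R^2/\eta^4\rceil$ disjoint intervals. One of them carries expected eigenvalue mass at most $\eta^4$, which proves the claim. Write $J=J(m)$ and $\zeta=\zeta(m)$.

A volume bound on orthonormal frames shows that the rank-$k$ projections have a $1/t$-net in operator norm of size at most $(1+4t)^{kd}\le e^{4td}$. Let $P$ be a net point within $1/t$ of $P_k$. Put $V=W(I-P)$ and $\Gamma^\perp=(I-P)\Gamma(I-P)$. Since $1/t\le\zeta$, (5) gives

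$$\mathbb E\big[|W(P-P_m)|^2\,1_{|W|\le R}\big]\le C\eta^4,\qquad t\,(J/\eta)^2\,\mathbb E|\Gamma^\perp|^2\le C\eta^4.\tag{6}$$

**Step 2: Comparison Gaussians.** Suppose $|W_*|\le R$. Partition $\{|W|\le R\}$ into at most $J-1$ cells on which the triple $(WP_m,VV^\top,WW_*^\top)$ has diameter at most $\eta^2$. Let $(A_z,S_z,O_z)$ be one value of this triple on cell $z$. Call the cell *good* if $\pi(z)\ge\eta/J$.

The set $\{|W|>R\}$ forms one further cell, which is not good. If $|W_*|>R$, an event of probability $o(1)$, use only this cell and its complement, and call neither good.

Let $\pi_z$ be $\pi$ conditioned on cell $z$. For a good cell, let $\nu_z$ be the Gaussian with the mean and covariance of $\pi_z$. For other cells, let $\nu_z=p(W)$. Moment matching cannot increase the KL divergence to a Gaussian, so

$$\sum_z\pi(z)D_{KL}[\nu_z\|p]\le\sum_z\pi(z)D_{KL}[\pi_z\|p]\le D_{KL}[q\|p_0]+\log J.\tag{7}$$

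Let $z$ be the cell containing $W$, and draw $\tilde W\sim\nu_z$. From now on, tildes mark quantities computed from $\tilde W$. Every $\nu_z$ is a candidate for weight-space inference. By (7),

$$\mathrm{Gap}_{weight}-\mathrm{Gap}(G)\le d\,\mathbb E[\ell(W)-\ell(\tilde W)]+\log J+1.\tag{8}$$

**Step 3: Concentration within cells.** Let $\mathcal E$ be the event that $z$ is good and that both

$$(WP,VV^\top,WW_*^\top)\quad\text{and}\quad(\tilde WP,\tilde V\tilde V^\top,\tilde WW_*^\top)$$

lie within $\eta$ of $(A_z,S_z,O_z)$. We show that, restricted to good cells, both squared distances have expectation at most $C\eta^4$.

For $W$, this follows from (6). The first and third components for $\tilde W$ obey the same bounds, because their squared errors are quadratic polynomials. The conditional mean of $\tilde V\tilde V^\top$ is within $\eta^2$ of $S_z$. To bound its variance, note that on a good cell

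$$\mathbb E_{\nu_z}\tilde V^\top\tilde V=\mathbb E_{\pi_z}V^\top V\preceq(J/\eta)\,\Gamma^\perp.\tag{9}$$

Every Gaussian vector $g$ satisfies $\operatorname{Var}|g|^2\le2|\mathbb Egg^\top|^2$. Apply this to $g=\tilde V^\top\theta$, for $\theta\in\mathbb R^K$, and polarize. By (6) and (9), each entry of $\tilde V\tilde V^\top$ has expected conditional variance at most $C\eta^4$ on good cells.

Cells of mass below $\eta/J$ have total mass at most $\eta$. Markov's inequality therefore gives

$$\mathbb P(\{|W|\le R\}\setminus\mathcal E)\le C\eta+o(1).\tag{10}$$

On $\mathcal E$ we also have $|\tilde W|^2=|\tilde WP|^2+|\tilde V|^2\le4R^2$.

**Step 4: Reduction to Fourier terms.** By Lemma 6, the event $|W|>R$ contributes at most $C_0R^{-1/2}=C_0\varepsilon$ to the expectation in (8).

On $\{|W|\le R\}$, both $\ell(W)$ and $\ell(\tilde W)$ have second moment at most $C$. For $\tilde W$, this holds because it is conditionally Gaussian with second moment at most $R^2$. By (10), discarding the complement of $\mathcal E$ costs $C\eta^{1/2}+o(1)$.

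On $\mathcal E$, the Gram matrices of the rows of $(W,W_*)$ and $(\tilde W,W_*)$ differ by at most $C\eta$. Their square roots differ by at most $C\eta^{1/2}$. Since $\phi$ is Lipschitz, Lemma 3(c) gives

$$\big|\,\|f_W-f_{W_*}\|_N^2-\|f_{\tilde W}-f_{W_*}\|_N^2\,\big|\le C\eta^{1/2}+o(1).$$

By Lemma 6 and (7), both $W$ and $\tilde W$ satisfy Lemma 2 with $I\le C_0d+\log J$. Together with (4) and Lemma 3(c), this lets us replace $\phi$ by $\phi_\varepsilon$ in the noise terms at cost $C_0\varepsilon+o(1)$.

**Step 5: One frequency.** Fix a frequency $\omega$ of $\phi_\varepsilon$. Put $a=PW^\top\omega$ and $v=V^\top\omega$, so that

$$e^{i\omega\cdot Wx}=Q_{a,|v|^2,v}(x)+r_{a,v}(x).$$

Decompose the term for $\tilde W$ in the same way.

Put $a_z=A_z^\top\omega$ and $s_z=\omega^\top S_z\omega$. On $\mathcal E$, Lemma 3(d) lets us replace the first two arguments of both $Q$ terms by $(a_z,s_z)$, at expected cost $C\eta^{1/4}+o(1)$. Given $(\xi,W_*,z)$, the quantity $\Xi(Q_{a_z,s_z,v})$ is a quadratic polynomial in $W$. Moment matching gives

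$$\mathbb E[\Xi(Q_{a_z,s_z,v})\,1_{z\text{ good}}]=\mathbb E[\Xi(Q_{a_z,s_z,\tilde v})\,1_{z\text{ good}}].$$

For the remainders, apply Lemma 5 twice.

- First use $q$ with reference $p_0$, the map $w=G^\top\omega\,1_{|G|\le R}$, and the projection $P$.
- Then use $\nu_z$ with reference $p(W)$ and the map $w=\tilde W^\top\omega\,1_{|\tilde W|\le2R}$. Take the projection to be $P$ if $z$ is good, and the identity otherwise.

Lemma 6, (6), (7) and (9) verify the hypotheses with $\kappa=C_0$ and $\epsilon=C\eta^4$, for large $d$. Hence

$$\big|\mathbb E[\Xi(r_{a,v})\,1_{|W|\le R}]\big|+\big|\mathbb E[\Xi(r_{\tilde a,\tilde v})\,1_{z\text{ good},\,|\tilde W|\le2R}]\big|\le C\eta^{1/4}+o(1).$$

All four integrands in the last two displays have second moment at most $C$, by Lemma 3(d) and the Gaussian moments of $\tilde v$. By (10), restricting them to $\mathcal E$ costs $C\eta^{1/2}+o(1)$.

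Summing over the finitely many frequencies gives

$$\mathbb E[\ell(W)-\ell(\tilde W)]\le C_0\varepsilon+C\eta^{1/4}+o(1).$$

Choose $\eta$ so that $C\eta^{1/4}\le\varepsilon$. Since $J$ is bounded and $\varepsilon$ was arbitrary, (8) proves the proposition. □

### A.4 Proof of Proposition 3

**Proof.** For the upper bound, take $q=p(W)$. Since $\mathbb E\log p(\mathcal D)\le\mathbb E\log p(\mathcal D|W_*)$, the expected gap is at most $\frac{\gamma d}2\mathbb E\|f_W-f_{W_*}\|_N^2\le Cd$.

For the lower bound, Proposition 2 reduces the problem to weight space. Take the Gaussian $q$ of Lemma 6, draw $W\sim q$, and put

$$\Delta=\frac1d\,\mathbb E D_{KL}[q\|p(W|\mathcal D)]\le\frac{\mathrm{Gap}_{weight}+1}{d}.$$

The joint law of $(W,\mathbf y)$ has KL divergence $\Delta d$ from the joint law under the model. Fix $\omega\in\mathbb R^K$ with $|\omega|\ge2$. The constants below do not depend on $\omega$. Define

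$$\psi_W(x)=e^{i\omega\cdot Wx},\qquad\chi(\omega)=\mathbb E_{Z\sim\mathcal N(0,I_K)}[\phi(Z)e^{i\omega\cdot Z}].$$

**Step 1: A residual test.** Consider

$$S=\frac1{\sqrt{Nd}}\sum_n\frac{y_n-f_W(x_n)}\sigma\,\psi_W(x_n)=\Xi(\psi_W)+\sqrt\gamma\,\langle\psi_W,f_{W_*}-f_W\rangle_N.$$

Under the model's joint law, and given $W$, its real and imaginary parts are centred Gaussians with variance at most $1/d$. Donsker–Varadhan gives $|\mathbb ES|\le2\sqrt\Delta$ under our joint law.

By Talagrand's inequality, couple $W$ with a prior draw $W'$ so that $\mathbb E|W-W'|^2\le2\Delta$. We have

$$|\langle\psi_W,f_W\rangle_N-\langle\psi_{W'},f_{W'}\rangle_N|\le C|\omega|(1+|W'|)\,|W-W'|.$$

Also, $W'x_n\sim\mathcal N(0,|x_n|^2I_K/d)$, and $N^{-1}\sum_n\big||x_n|/\sqrt d-1\big|\to0$ in probability. Hence $\mathbb E\langle\psi_{W'},f_{W'}\rangle_N\to\chi(\omega)$. It follows that

$$|\chi(\omega)|\le\gamma^{-1/2}|\mathbb E\,\Xi(\psi_W)|+|\mathbb E\langle\psi_W,f_{W_*}\rangle_N|+C|\omega|\sqrt\Delta+o(1).\tag{11}$$

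**Step 2: Gaussian decay.** Let $\Sigma$ be the covariance of $W^\top\omega/|\omega|$ under $q$. By Lemma 6, $D_{KL}[q\|p]\le\kappa d$ with probability $1-o(1)$, for a constant $\kappa$. On this event, the Gaussian KL formula gives $(\det\Sigma)^{1/d}\ge c_0/d$, where $c_0=e^{-1-2\kappa}$.

Apply the recombination of Lemma 4 to $q$ with $t=\lceil|\omega|^2\rceil$. Let $\hat\psi$ be the average of $\psi_{W^u}$ over $u\in\mathcal U$. Since $\langle\psi_W,\psi_{W'}\rangle=\exp(-|(W-W')^\top\omega|^2/2)$,

$$\mathbb E\|\hat\psi\|^2=\mathbb E\det\big(I+2(1-\rho)|\omega|^2\Sigma\big)^{-1/2}\le\big(1+c_0|\omega|^2/d\big)^{-d/2}+2e^{-t/8}+o(1).$$

Here we used Minkowski's determinant inequality when $\rho\le1/2$, and Hoeffding's inequality for $\mathbb P(\rho>1/2)$.

The same bound holds for $\mathbb E\|\hat\psi\|_N^2$. Indeed, Lemma 3(c) applies when both weight matrices have norm at most $R$. The remaining event has probability at most $C/R^2$, and we may let $R\to\infty$ slowly. Thus

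$$\mathbb E\|\hat\psi\|_N^2\le3e^{-2c|\omega|^2}+o(1).$$

Replacing $\psi_W$ by $\hat\psi$ leaves both expectations in (11) unchanged. Bound the first by Lemma 2 with $I=Ctd$, and the second by Cauchy–Schwarz. We obtain

$$|\chi(\omega)|\le C|\omega|\big(e^{-c|\omega|^2}+\sqrt\Delta\big)+o(1).\tag{12}$$

**Step 3: Choice of frequency.** Suppose that $|\chi(\omega)|\le C|\omega|e^{-c|\omega|^2}$ for all $|\omega|\ge2$, with the constants of (12). Fourier inversion would then show that $\phi(z)e^{-|z|^2/2}$ has an entire extension. So would $\phi$, contrary to assumption.

Some fixed $\omega$ therefore violates this bound. For that $\omega$, (12) bounds $\Delta$ below by a positive constant for all large $d$. Hence $\mathrm{Gap}_{weight}\ge c'd$ for some $c'>0$, and Proposition 2 with $\varepsilon=c'/2$ completes the proof. □
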